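\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{float}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{On the oracle complexity of the inexact scaled\\ gradient projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The aim of this paper is to determine the total work needed to supply the gradient projection method with relative inexact projections, when the objective is convex and the feasible set is accessed through a linear optimization oracle. Multiplying the usual outer and inner estimates gives $\mathcal O(\epsilon^{-3})$ oracle calls for an $\epsilon$-optimal iterate. We prove that the exact order is $\epsilon^{-5/2}$. First, a warm-started Frank--Wolfe procedure computes $N$ consecutive projections for the price of $\sqrt N$ of them. Second, no procedure does better, even if it is randomized, knows the objective, and freely selects bounded step sizes and scaling matrices under any of the usual non-monotone line searches. Finally, when the scaling matrices are imposed, the two standard notions of relative inexact projection can have different complexities, $\epsilon^{-5/2}$ and $\epsilon^{-3}$.
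\end{abstract}

\section{Introduction}

This paper concerns the cost of the projections in the {\it inexact scaled gradient projection (SGP) method} for the problem
\begin{equation}\label{eq:P}
\min\{f(x):~x\in C\},
\end{equation}
where $C\subset\R^n$ is compact and convex and $f:\R^n\to\R$ is convex with $L$-Lipschitz gradient. We write $f^*$ for the optimal value and $\Omega^*$ for the solution set, and call $x\in C$ {\it $\epsilon$-optimal} if $f(x)-f^*\le\epsilon$. The set $C$ is available through a {\it linear optimization (LO) oracle}, which returns a minimizer over $C$ of any given linear function.

The gradient projection method goes back to \cite{Goldstein,LevitinPolyak}. Since the projection often dominates the cost of an iteration, it is common to replace it by a feasible point whose error is small relative to the step being taken. Birgin, Mart\'inez and Raydan \cite{BMR} ask for a fixed fraction of the optimal decrease in the projection subproblem. A second criterion \cite{OFS,AFP}, close in spirit to the relative errors of Solodov and Svaiter \cite{SS}, bounds the Frank--Wolfe gap of the subproblem by a multiple of the squared step. Ferreira, Lemes and Prudente \cite{FLP} compared the two criteria and combined them with scaling matrices and non-monotone line searches. They bounded the numbers of outer iterations and function evaluations, measured the inner work experimentally, and concluded by asking for new efficient methods to generate inexact projections.

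Saving inner work is the reason for using these criteria, yet the available estimate of that work is crude. An $\epsilon$-optimal point takes $\mathcal O(1/\epsilon)$ outer iterations, with steps whose length may be of order $\epsilon$. The Frank--Wolfe method \cite{FW,Jaggi} needs $\mathcal O(1/\epsilon^2)$ oracle calls for each such step. This gives $\mathcal O(\epsilon^{-3})$, and we know of no better bound for either criterion. By comparison, problem \eqref{eq:P} itself has LO complexity $\Theta(1/\epsilon)$ \cite{Jaggi,Lan}, and conditional gradient sliding \cite{LanZhou} attains this order with prescribed {\it absolute} tolerances. Amortized oracle counts with absolute tolerances also appear in online learning \cite{GarberKretzu}. Recent lower bounds treat strongly convex sets \cite{GrimmerLiu,Pokutta} and weak proximal oracles \cite{Garber}. These results do not say how much work successive relative projections can share.

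We answer this question. Let $d$ bound the diameter of $C$ and let $R$ bound the distance from the initial point to $\Omega^*$. We start the Frank--Wolfe method at the current iterate and add to each of its steps a line search back towards that iterate. For a constant step size at most $1/L$ and no scaling, we prove that $N$ projections with steps of length at least $s$ cost
\[
\mathcal O\big(N+\sqrt N\,d^2/s^2\big)
\]
oracle calls in total, whereas the standard bound for a single one is $\mathcal O(d^2/s^2)$ (Theorem~\ref{th:sqrt}). We then prove a matching lower bound for every way of generating the projections (Theorem~\ref{th:lower}). Thus, as $\epsilon\to0$, the best possible cost of the inexact SGP method is
\[
\Theta\big(L^{5/2}R^3d^2\,\epsilon^{-5/2}\big)
\]
under either criterion. In particular, no inner solver can bring these criteria to the $\mathcal O(1/\epsilon)$ of absolute tolerances. For small forcing parameters, extrapolation does not remove the barrier (Theorem~\ref{th:momentum}). Finally, if the scaling matrices are imposed on the inner solver, the second criterion has worst-case cost $\Theta(\epsilon^{-3})$, while the first, with a suitable fixed forcing parameter, still costs $\Theta(\epsilon^{-5/2})$ (Theorem~\ref{th:scaling}). The upper bounds are independent of $n$, and the lower bounds use dimensions polynomial in $1/\epsilon$.

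Section~\ref{sec:prel} recalls the two inexact projections and presents the inner procedure. Section~\ref{sec:sgm} states the SGP method and the model of computation. The upper bound is proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:scaling} studies imposed scaling matrices, and Section~\ref{sec:concl} contains final remarks.

\section{Preliminaries and basic results}\label{sec:prel}

This section fixes the notation and collects the facts about a single projection. We denote the Euclidean norm by $\|\cdot\|$ and set $[a]_+:=\max\{a,0\}$. For $\mu\ge1$, let $\mathcal D_\mu$ be the set of symmetric matrices with spectrum in $[1/\mu,\mu]$, and put $\|x\|_D^2:=\langle Dx,x\rangle$ for $D\in\mathcal D_\mu$. For all $x,y\in\R^n$ we have \cite[Theorem 2.1.5]{Nesterov}
\begin{gather}
0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le \tfrac L2\|y-x\|^2,\label{eq:smooth}\\
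\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\tfrac1L\|\nabla f(x)-\nabla f(y)\|^2.\label{eq:coco}
\end{gather}
Throughout, $\operatorname{diam}C\le d$. For $0<R\le d$, let $\mathcal F(L,R,d)$ be the class of instances of \eqref{eq:P}, in any dimension, with an initial point $x^0\in C$ and an LO oracle, such that $\operatorname{dist}(x^0,\Omega^*)\le R$ and $\|\nabla f\|\le Ld$ on $C$.

\subsection{Relative feasible inexact projections}

We use the notation of \cite{FLP}. Let $D\in\mathcal D_\mu$, and let $\mathcal P_C^D(v)$ be the exact projection of $v$ onto $C$ in the norm $\|\cdot\|_D$.

\begin{definition}
For $u\in C$, $v\in\R^n$, $\zeta\in(0,1]$ and $\gamma\ge0$, set
\begin{align*}
\mathcal P^D_{C,\zeta}(u,v)&:=\big\{w\in C:~\|w-v\|_D^2\le\zeta\|\mathcal P_C^D(v)-v\|_D^2+(1-\zeta)\|u-v\|_D^2\big\},\\
\mathcal R^D_{C,\gamma}(u,v)&:=\big\{w\in C:~\langle D(v-w),y-w\rangle\le\gamma\|w-u\|_D^2\ \ \forall y\in C\big\}.
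\end{align*}
\end{definition}

The second notion is the more demanding one. By \cite[Lemma 6]{FLP},
\begin{equation}\label{eq:incl}
\mathcal R^D_{C,\gamma}(u,v)\subset\mathcal P^D_{C,1-2\gamma}(u,v),\qquad 0\le\gamma<1/2.
\end{equation}
Accordingly, we prove the main upper bound for $\mathcal R$ and the main lower bound for $\mathcal P$.

\subsection{Practical computation of inexact projections}

Let $\psi(w):=\frac12\|w-v\|^2$. The following procedure differs from \cite[Algorithm 1]{FLP} in its prescribed starting point and in the second line search of Step~2. Both line searches have closed forms.

\begin{algorithm}[H]
\caption{Anchored Frank--Wolfe method to compute $w\in\mathcal R^I_{C,\gamma}(u,v)$}\label{alg:fw}
\begin{description}
\item[Input:] $u\in C$, $v\in\R^n$ and $\gamma\in(0,1/2)$.
\item[Step 0.] Set $w_0:=u$ and $\ell\gets0$.
\item[Step 1.] Call the oracle to get $p_\ell\in\arg\min_{p\in C}\langle w_\ell-v,p\rangle$, and set $\eta_\ell:=\langle w_\ell-v,w_\ell-p_\ell\rangle$. If $\eta_\ell\le\gamma\|w_\ell-u\|^2$, {\bf stop} and return $w:=w_\ell$.
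\item[Step 2.] Let $\tilde w$ minimize $\psi$ on the segment $[w_\ell,p_\ell]$, and let $w_{\ell+1}$ minimize $\psi$ on $[u,\tilde w]$. Set $\ell\gets\ell+1$ and go to Step~1.
\end{description}
\end{algorithm}

The second line search guarantees that
\begin{equation}\label{eq:anchor}
\langle\nabla\psi(w_\ell),w_\ell-u\rangle\le0\qquad\mbox{for all }\ell.
\end{equation}
This produces the factor $\theta$ in item (i) below.

\begin{lemma}\label{le:fw}
Algorithm~\ref{alg:fw} has the following properties.
\begin{itemize}
\item[(i)] If $\theta\in(0,1]$, $y\in C$ and $\hat w=u+\theta(y-u)$, then $\psi(w_\ell)-\psi(\hat w)+\frac12\|w_\ell-\hat w\|^2\le\theta\eta_\ell$.
\item[(ii)] If it does not stop at $\ell\ge1$, then $\psi(w_{\ell+1})\le\psi(w_\ell)-\eta_\ell^2/(2d^2)$.
\item[(iii)] It stops after finitely many steps, and $\eta_\ell\ge\gamma\|w-u\|^2/36$ for every $\ell$ before the last.
\end{itemize}
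\end{lemma}
\begin{proof}
The left-hand side in (i) equals
\[
\langle\nabla\psi(w_\ell),w_\ell-\hat w\rangle=(1-\theta)\langle\nabla\psi(w_\ell),w_\ell-u\rangle+\theta\langle\nabla\psi(w_\ell),w_\ell-y\rangle,
\]
so (i) follows from \eqref{eq:anchor}. Let $w^*:=\mathcal P^I_C(v)$. Step~2 gives
\[
\psi(w^*)\le\psi(w_{\ell+1})\le\psi(w_\ell)-a\eta_\ell+a^2d^2/2,\qquad a\in[0,1].
\]
Since $\psi(w_\ell)-\eta_\ell\le\psi(w^*)$, the choice $a=1$ shows that $\psi(w_\ell)\le\psi(w^*)+d^2/2$ for $\ell\ge1$. The same choice then gives $\eta_\ell\le d^2$, and $a=\eta_\ell/d^2$ proves (ii).

Let $\rho:=\|w^*-u\|$. If $\rho=0$, the algorithm stops at $\ell=0$. Assume $\rho>0$. Item (i) with $\theta=1$ and $y=w^*$, together with $\psi(w_\ell)-\psi(w^*)\ge\frac12\|w_\ell-w^*\|^2$, gives $\|w_\ell-w^*\|^2\le\eta_\ell$. When the stopping test fails, we get $\rho\le(1+\gamma^{-1/2})\sqrt{\eta_\ell}$. By (ii), this happens only finitely often. At the last index, $(1-\sqrt\gamma)\|w-u\|\le\rho$. Since $(1-\sqrt\gamma)/(1+\sqrt\gamma)>1/6$, these two inequalities prove (iii).
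\end{proof}

The next lemma says that catching up with a point of the shrunken set $u+\theta(C-u)$ costs only a fraction $\theta$ of the usual price. Further work is charged to the amount by which the output beats that point. Comparison points of this form, with $y$ a solution of \eqref{eq:P}, are familiar from weak proximal oracle methods \cite{AHHL,Garber}. We will use a different $y$.

\begin{lemma}\label{le:count}
Let $\theta$ and $\hat w$ be as in Lemma~\ref{le:fw}(i), and let $0<\bar\eta\le\gamma\|w-u\|^2/36$. Then the number of oracle calls of Algorithm~\ref{alg:fw} is at most
\[
3+\frac{2d^2}{\bar\eta^2}\Big(2\theta\bar\eta+[\psi(\hat w)-\psi(w)]_+\Big).
\]
In particular, it is at most $3+4d^2/\bar\eta$.
\end{lemma}
\begin{proof}
Let $m$ be the last index. The numbers $r_\ell:=\psi(w_\ell)-\psi(\hat w)$ are non-increasing, and Lemma~\ref{le:fw} gives
\[
r_\ell-r_{\ell+1}\ge\big(\max\{\bar\eta,r_\ell/\theta\}\big)^2/(2d^2),\qquad 1\le\ell<m.
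\]
Among these indices, those with $r_{\ell+1}\ge\theta\bar\eta$ satisfy $1/r_{\ell+1}-1/r_\ell\ge1/(2\theta^2d^2)$, so there are at most $2\theta d^2/\bar\eta$ of them. At most one has $r_\ell\ge\theta\bar\eta>r_{\ell+1}$. At most $2d^2(\theta\bar\eta+[-r_m]_+)/\bar\eta^2$ have $r_\ell<\theta\bar\eta$. Adding the indices $0$ and $m$ proves the first bound. For the second, take $\theta=1$ and $\hat w=\mathcal P_C^I(v)$.
\end{proof}

Run with the inner product $\langle D\cdot,\cdot\rangle$, Algorithm~\ref{alg:fw} returns a point of $\mathcal R^D_{C,\gamma}(u,v)$. Both lemmas then hold in the norm $\|\cdot\|_D$, with $\sqrt\mu\,d$ in place of $d$.

\section{Inexact scaled gradient method}\label{sec:sgm}

We now recall the method of \cite{FLP}, whose line search follows the scheme in \cite{GS}, and specify what is counted.

\begin{algorithm}[H]
\caption{Inexact SGP method with non-monotone line search}\label{alg:sgp}
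\begin{description}
\item[Step 0.] Fix $\sigma,\zeta_{\min}\in(0,1)$, $\delta_{\min}\in[0,1)$, $0<\underline\omega<\bar\omega<1$, $0<\alpha_{\min}\le\alpha_{\max}$ and $\mu\ge1$. Set $\nu_0:=0$ and $k\gets0$.
\item[Step 1.] Select $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$, $\zeta_k\in[\zeta_{\min},1]$, $D_k\in\mathcal D_\mu$ and
\[
w^k\in\mathcal P^{D_k}_{C,\zeta_k}(x^k,v^k),\qquad v^k:=x^k-\alpha_kD_k^{-1}\nabla f(x^k).
\]
If $w^k=x^k$, {\bf stop}; in this case $x^k\in\Omega^*$.
\item[Step 2.] Starting from $\tau_k=1$, multiply $\tau_k$ by factors in $[\underline\omega,\bar\omega]$ until $x^{k+1}:=x^k+\tau_k(w^k-x^k)$ satisfies
\[
f(x^{k+1})\le f(x^k)+\sigma\tau_k\langle\nabla f(x^k),w^k-x^k\rangle+\nu_k.
\]
\item[Step 3.] Select $\delta_{k+1}\in[\delta_{\min},1]$ and $0\le\nu_{k+1}\le(1-\delta_{k+1})[f(x^k)+\nu_k-f(x^{k+1})]$. Set $k\gets k+1$ and go to Step~1.
\end{description}
\end{algorithm}

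We assume throughout that the line search has bounded memory $M\ge0$, in the following sense.
\begin{itemize}
\item[{\bf A1.}] For each $k$ there is a probability vector $(\pi_0,\dots,\pi_k)$ such that $f(x^k)+\nu_k\le\sum_j\pi_jf(x^j)$ and $\sum_j\pi_j(k-j)\le M$.
\end{itemize}
This covers the three rules considered in \cite{FLP}.
\begin{enumerate}
\item {\it Armijo line search.} Here $\nu_k=0$, and $M=0$.
\item {\it Max-type line search} \cite{GLL}. Here $f(x^k)+\nu_k=f(x^j)$ for some $j$ with $k-M\le j\le k$.
\item {\it Average-type line search} \cite{ZH}, or any rule with $\delta_{\min}>0$. Step~3 gives $f(x^{k+1})+\nu_{k+1}\le(1-\delta_{k+1})(f(x^k)+\nu_k)+\delta_{k+1}f(x^{k+1})$. By induction, {\bf A1} holds with $M=1/\delta_{\min}$, since $(1-\delta_{\min})(M+1)\le M$.
\end{enumerate}

Set $s_k:=\|w^k-x^k\|$ and
\[
Q_k(w):=\langle\nabla f(x^k),w-x^k\rangle+\frac1{2\alpha_k}\|w-x^k\|^2_{D_k},\qquad Q_k^*:=\min_CQ_k\le0.
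\]
The condition on $w^k\in C$ in Step~1 is equivalent to $Q_k(w^k)\le\zeta_kQ_k^*$. The next estimates are essentially in \cite{FLP}.

\begin{lemma}\label{le:descent}
We have $\tau_k\ge\tau_{\min}:=\min\{1,\underline\omega(1-\sigma)/(\mu L\alpha_{\max})\}$ and
\[
f(x^{k+1})\le f(x^k)+\nu_k-\sigma\tau_{\min}\Big(\frac{s_k^2}{2\mu\alpha_{\max}}-\zeta_{\min}Q_k^*\Big),\qquad f(x^{k+1})\le f(x^k)+\frac L2s_k^2.
\]
\end{lemma}
\begin{proof}
From $Q_k(w^k)\le\zeta_kQ_k^*$ we get $\langle\nabla f(x^k),x^k-w^k\rangle\ge s_k^2/(2\mu\alpha_{\max})-\zeta_{\min}Q_k^*$. By \eqref{eq:smooth}, every trial value not exceeding $(1-\sigma)/(\mu L\alpha_{\max})$ is therefore accepted, so $\tau_k\ge\tau_{\min}$. The two inequalities follow from Step~2 and \eqref{eq:smooth}, respectively.
\end{proof}

\begin{definition}\label{def:impl}
An {\em implementation} of Algorithm~\ref{alg:sgp} is a measurable, possibly randomized, rule that makes all the choices in Steps~1--3. It knows $f$, $x^0$, $\epsilon$ and all the constants, but accesses $C$ only through the LO oracle. It may query any vector at any time, store all answers, and compute without limit. Its {\em cost} on an instance is the number of oracle calls made until it has produced a valid run ending at an $\epsilon$-optimal iterate $x^k$. The cost is $+\infty$ if this never happens.
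\end{definition}

\section{Amortized complexity analysis}\label{sec:upper}

In this section we bound the total work of the following instance of Algorithm~\ref{alg:sgp}.
\begin{itemize}
\item[{\bf A2.}] We have $\sigma\le1/2$, $D_k=I$ and $\alpha_k=\alpha\le1/L$. The point $w^k$ is the output of Algorithm~\ref{alg:fw} for $u=x^k$, $v=v^k$ and a fixed $\gamma\in(0,1/2)$, and $\zeta_k=1-2\gamma$.
\end{itemize}
This choice of $w^k$ is admissible by \eqref{eq:incl}. Replacing $f$ by $\alpha f$, we take $\alpha=L=1$ in the lemmas and proofs of this section. We write $\psi_k(w):=\frac12\|w-v^k\|^2$ and $g^k:=x^k-w^k$, so that $\nabla\psi_k(w^k)=\nabla f(x^k)-g^k$.

\begin{lemma}\label{le:outer}
We have $x^{k+1}=w^k$ and $f(x^{k+1})\le f(x^k)-s_k^2/2$. Moreover,
\begin{equation}\label{eq:subgrad}
f(x^{k+1})-f(y)\le\langle g^k,x^{k+1}-y\rangle+(\gamma+\tfrac12)s_k^2,\qquad\forall y\in C.
\end{equation}
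\end{lemma}
\begin{proof}
By \eqref{eq:anchor}, $\langle\nabla f(x^k),g^k\rangle\ge s_k^2$. Hence \eqref{eq:smooth} gives $f(w^k)\le f(x^k)-\frac12\langle\nabla f(x^k),g^k\rangle$, which proves the first two claims. Also by \eqref{eq:smooth}, $f(w^k)-f(y)\le\langle\nabla f(x^k),w^k-y\rangle+s_k^2/2$. The stopping test gives $\langle\nabla f(x^k)-g^k,w^k-y\rangle\le\gamma s_k^2$, and \eqref{eq:subgrad} follows.
\end{proof}

The inner work will be paid for by the potential
\[
\Phi_\theta(x):=\max_{y\in C}\Big\{f(x)-f(y)-\frac\theta2\|x-y\|^2\Big\}\ge0,\qquad x\in C,\quad 0<\theta\le1/3.
\]
It is the difference between $f$ and the Moreau envelope of problem \eqref{eq:P} with the long step size $1/\theta$. It is used only in the analysis. From \eqref{eq:subgrad},
\begin{equation}\label{eq:phi}
\Phi_\theta(x^{k+1})\le s_k^2/(2\theta)+s_k^2\le s_k^2/\theta.
\end{equation}
The key fact is that the potential drops whenever $w^k$ beats the damped long proximal step by a sufficient margin.

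\begin{lemma}\label{le:key}
Let $y^k$ attain the maximum in $\Phi_\theta(x^k)$, let $\hat w^k:=x^k+\theta(y^k-x^k)$, and put $S_k:=\psi_k(\hat w^k)-\psi_k(w^k)$. Then
\[
[S_k]_+\le2\big(\Phi_\theta(x^k)-\Phi_\theta(x^{k+1})\big)+2\theta\gamma s_k^2.
\]
\end{lemma}
\begin{proof}
We drop the index $k$ and set $\bar g:=\theta(x-y)$ and $\xi:=w-\hat w=\bar g-g$. The optimality of $y$ gives
\begin{equation}\label{eq:opty}
f(y')\ge f(y)+\langle\bar g,y'-y\rangle,\qquad\forall y'\in C.
\end{equation}
Inserting this in the definition of $\Phi_\theta(w)$ and maximizing over $y'\in\R^n$, we get
\[
\Phi_\theta(w)\le f(w)-f(y)-\langle\bar g,w-y\rangle+\|\bar g\|^2/(2\theta).
\]
Since $w-y=\bar g/\theta-g$ and $\Phi_\theta(x)=f(x)-f(y)-\|\bar g\|^2/(2\theta)$, it follows that
\begin{equation}\label{eq:k1}
\Phi_\theta(w)-\Phi_\theta(x)\le f(w)-f(x)+\langle\bar g,g\rangle.
\end{equation}
Next, $w=(1-\theta)x'+\theta y$ with $x':=x+\xi/(1-\theta)$. By convexity and \eqref{eq:smooth},
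\[
f(w)-f(x)\le\theta\big(f(y)-f(x)\big)+\langle\nabla f(x),\xi\rangle+\frac{\|\xi\|^2}{2(1-\theta)}.
\]
Taking $y'=x$ in \eqref{eq:opty} gives $\theta(f(y)-f(x))\le-\|\bar g\|^2$. As $\nabla\psi(\hat w)=\nabla f(x)-\bar g$, inequality \eqref{eq:k1} yields
\[
\Phi_\theta(w)-\Phi_\theta(x)\le\langle\nabla\psi(\hat w),\xi\rangle+\frac{\|\xi\|^2}{2(1-\theta)}=-S+\frac{\theta\|\xi\|^2}{2(1-\theta)}\le-S+\frac14\|\xi\|^2.
\]
Lemma~\ref{le:fw}(i) and the stopping test give $\frac12\|\xi\|^2\le S+\theta\gamma s^2$. Hence $S+\theta\gamma s^2$ is at least $[S]_+$ and at most $2(\Phi_\theta(x)-\Phi_\theta(w))+2\theta\gamma s^2$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{th:sqrt}
Assume {\bf A2}, and let $s_{\min}:=\min_{0\le k<N}s_k>0$. The first $N$ iterations make at most
\[
3N+\frac{c}{\gamma^2}\,\sqrt N\,\frac{d^2}{s_{\min}^2}
\]
oracle calls in total, where $c$ is an absolute constant.
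\end{theorem}
\begin{proof}
Let $\theta:=1/(3\sqrt N)$. Fix an integer $i\ge0$, put $s:=2^is_{\min}$, and consider the indices $k<N$ with $s\le\min_{j\le k}s_j<2s$. If there are any, they form an interval $\{a,\dots,b\}$ on which $s_k\ge s$, and $s_a<2s$. All sums below run over $a<k\le b$.

Lemma~\ref{le:outer}, with $k=a$ and $y=x^{b+1}$ in \eqref{eq:subgrad}, gives
\[
\frac12\sum s_k^2\le f(x^{a+1})-f(x^{b+1})\le s_a\sum s_k+s_a^2\le\frac14\sum s_k^2+Ns_a^2.
\]
Thus $\sum s_k^2\le16Ns^2$. By Lemma~\ref{le:key} and \eqref{eq:phi},
\[
\sum[S_k]_+\le2s_a^2/\theta+16\theta Ns^2\le30\sqrt N\,s^2.
\]
Apply Lemma~\ref{le:count} with $\bar\eta:=\gamma s^2/36$, using its second bound for $k=a$ and its first bound, with $\hat w=\hat w^k$, for $a<k\le b$. Iterations $a,\dots,b$ make at most
\[
3(b-a+1)+\frac{2d^2}{\bar\eta^2}\Big(2\bar\eta+2\theta N\bar\eta+30\sqrt N s^2\Big)\le3(b-a+1)+\frac{62\cdot36^2}{\gamma^2}\,\frac{\sqrt N\,d^2}{4^is_{\min}^2}
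\]
calls. Summing over $i$ completes the proof.
\end{proof}

\begin{corollary}\label{co:upper}
Assume {\bf A2} with $\alpha=1/L$ and $\gamma\le1/8$, and let $0<\epsilon\le LR^2$. On every instance of $\mathcal F(L,R,d)$, an $\epsilon$-optimal iterate is reached within $LR^2/\epsilon+1$ iterations, at cost at most
\[
\frac{c}{\gamma^2}\Big(\frac{L^{5/2}R^3d^2}{\epsilon^{5/2}}+\frac{L^2d^4}{\epsilon^2}\Big),
\]
where $c$ is an absolute constant.
\end{corollary}
\begin{proof}
Take $x^*\in\Omega^*$ with $\|x^0-x^*\|\le R$. The stopping test, the optimality of $x^*$ and \eqref{eq:coco} give
\[
\langle g^k,x^{k+1}-x^*\rangle\ge\langle\nabla f(x^k)-\nabla f(x^*),x^k-x^*-g^k\rangle-\gamma s_k^2\ge-\tfrac38s_k^2.
\]
Therefore
\[
\Gamma_k:=\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2=s_k^2+2\langle g^k,x^{k+1}-x^*\rangle\ge s_k^2/4.
\]
Now \eqref{eq:subgrad} yields both
\[
f(x^{k+1})-f^*\le\Gamma_k/2+s_k^2/8\le\Gamma_k\quad\mbox{and}\quad f(x^{k+1})-f^*\le\langle g^k,x^k-x^*\rangle\le Rs_k.
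\]
We may assume that $x^0$ is not $\epsilon$-optimal. Since $\sum\Gamma_k\le R^2$ and the values $f(x^k)$ decrease, there is a last $N$ with $f(x^N)-f^*>\epsilon$, and $N\le R^2/\epsilon$. For $k<N$ we have $s_k\ge\epsilon/R$, so Theorem~\ref{th:sqrt} bounds the work of these iterations by the first term. Finally, $\epsilon<f(x^N)-f^*\le(d+R)s_N$ because $\|\nabla f(x^N)\|\le d$. By Lemma~\ref{le:count}, iteration $N$ contributes at most the second term.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}

This section shows that the exponent $5/2$ cannot be improved. The hard instance is a long, slightly curved valley. The relative criterion keeps the iterates near its floor, and a point near the floor must combine many vertices located close to it. Locally this is the sparsity argument on the simplex from \cite{Jaggi,Lan}. The curvature forces the vertices to be replaced about $\sqrt N$ times during $N$ iterations.

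By {\it the parameters} we mean $\sigma$, $\zeta_{\min}$, $\underline\omega$, $\mu$, $L\alpha_{\min}$, $L\alpha_{\max}$ and $M$. After rescaling $x$ and $f$, we take $L=1$ and $d=2$ in all remaining constructions and proofs. Set
\begin{equation}\label{eq:rs}
r:=R/2\le1,\qquad s:=20\epsilon/r,\qquad q:=2\lceil r/s\rceil,\qquad m:=\lceil s^{-2}\rceil.
\end{equation}
The hypothesis $\epsilon\le cLR^2$ in the theorems below allows us to assume that $s/r$ is smaller than any given positive constant depending on the parameters.

\subsection{Auxiliary results}

Let $J$ be the disjoint union of groups $J_0,\dots,J_q$, each with $m$ {\it labels}. For $j\in J$, let $u_j$ be a unit vector in the $j$-th factor of $(\R^2)^J$. Our feasible sets are convex hulls of finitely many {\it generators} $(a,u_j)$, where the list of pairs $(a,j)$ does not depend on the vectors $u_j$. The oracle returns the first minimizing generator in the list. The objective, and the coefficients expressing $x^0$ in the generators, do not depend on the $u_j$ either.

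The last block of $x\in C$ is $z(x)=\sum_j\lambda_ju_j$ for a unique probability vector $\lambda$, and $\|z(x)\|^2=\sum_j\lambda_j^2$. We say that $x$ {\it uses} the label $j$ if $\lambda_j>0$.

\begin{lemma}\label{le:hide}
For every implementation, the vectors $u_j$ can be chosen so that the following holds almost surely. Every point of $C$ that it produces uses only labels used by $x^0$ or belonging to generators already returned by the oracle.
\end{lemma}
\begin{proof}
Draw the $u_j$ independently and uniformly on their circles. Fix a finite sequence of pairs from the list, and a label $j$ that neither occurs in this sequence nor is used by $x^0$. Feed the corresponding generators to the implementation as answers, regardless of its queries. The points it produces before asking for a further answer are independent of $u_j$. Hence, almost surely, none of them has a $j$-th block that is a positive multiple of $u_j$. There are countably many sequences and labels, so the claim holds almost surely for random $u_j$. Fubini's theorem provides a fixed choice.
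\end{proof}

Denote by $t(x)$ the first coordinate of $x$.

\begin{definition}\label{def:valley}
An instance with $t(C)\subset[0,r]$ is a {\em valley} if there is an $s$-Lipschitz function $\phi:[0,r]\to\R$ for which the excess $E(x):=f(x)-\phi(t(x))$ satisfies:
\begin{itemize}
\item[(i)] $E\ge0$ on $C$, and $E(x^0)\le s^2$;
\item[(ii)] for each $x\in C$ there is $\bar x\in C$ with $t(\bar x)=t(x)$, $E(\bar x)\le s^2$ and $\|x-\bar x\|^2\le2(E(x)+s^2)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{le:valley}
There is $A\ge1$, depending only on the parameters, such that every run of Algorithm~\ref{alg:sgp} on a valley satisfies $E(x^k)\le A^2s^2$ and $s_k\le As$ for all $k$.
\end{lemma}
\begin{proof}
Put $a_k:=E(x^k)+s^2$, and let $\bar x$ be associated with $x^k$ as in Definition~\ref{def:valley}. By convexity, $\langle\nabla f(x^k),x^k-\bar x\rangle\ge a_k-2s^2$. With $\vartheta:=\min\{1,\alpha_{\min}/(2\mu)\}$ we obtain
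\[
-Q_k^*\ge-Q_k\big(x^k+\vartheta(\bar x-x^k)\big)\ge\vartheta(a_k-2s^2)-\frac{\mu\vartheta^2}{\alpha_{\min}}a_k\ge\frac\vartheta2(a_k-4s^2).
\]
Since also $-Q_k^*\ge0$, Lemma~\ref{le:descent} provides $c_1\in(0,1]$, depending only on the parameters, with
\begin{equation}\label{eq:v1}
f(x^{k+1})\le f(x^k)+\nu_k-c_1(s_k^2+a_k-4s^2).
\end{equation}
The last inequality of that lemma, together with $a_k\ge s^2$, gives
\begin{equation}\label{eq:v2}
a_{k+1}\le a_k+ss_k+s_k^2/2\le\tfrac32(a_k+s_k^2).
\end{equation}
Let $c_2:=2/\sqrt{c_1}$, and choose $B\ge2$ so that $Mc_2B+4c_1+1/(2c_1)\le c_1B^2/3$.

Suppose that $a_j\le B^2s^2$ for $j\le k$ and $s_j\le c_2Bs$ for $j<k$. This is true for $k=0$. For $j\le k$ we then have
\[
f(x^j)\le\phi(t(x^k))+(B^2-1)s^2+(k-j)c_2Bs^2,
\]
so {\bf A1} gives $f(x^k)+\nu_k\le\phi(t(x^k))+(B^2-1+Mc_2B)s^2$. On the other hand, $f(x^{k+1})\ge\phi(t(x^k))-ss_k+a_{k+1}-s^2$. Substitute both estimates in \eqref{eq:v1} and use $ss_k\le c_1s_k^2/2+s^2/(2c_1)$ to get
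\[
a_{k+1}+\frac{c_1}2(s_k^2+a_k)\le\Big(1+\frac{c_1}3\Big)B^2s^2.
\]
This implies $s_k\le c_2Bs$ and, by \eqref{eq:v2}, $a_{k+1}\le B^2s^2$. The lemma follows by induction, with $A:=c_2B$.
\end{proof}

\subsection{Optimality of the exponent 5/2}\label{sec:hard}

Let $\phi(t):=st^2/(2r)$, and set $t_j:=ir/q$ for $j\in J_i$. On $\R\times\R\times(\R^2)^J$, define
\begin{equation}\label{eq:inst}
f(t,h,z):=h+\tfrac12\|z\|^2,\qquad C:=\conv\{(t_j,\phi(t_j),u_j):~j\in J\}.
\end{equation}
For a point $x=(t,h,z)\in C$ with weights $\lambda$,
\begin{equation}\label{eq:E}
E(x)=\big(h-\phi(t)\big)+\frac12\|z\|^2=\frac s{2r}\sum_j\lambda_j(t_j-t)^2+\frac12\sum_j\lambda_j^2.
\end{equation}
Join the centroids of consecutive groups of generators by segments, and let $\chi(t)$ be the point of this path with first coordinate $t\in[0,r]$. By \eqref{eq:rs} and \eqref{eq:E}, $E(\chi(t))\le s^2$. We take $x^0:=\chi(r/2)$, which uses only the labels with $t_j=r/2$.

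This instance is a valley. Indeed, for $x=(t,h,z)\in C$ let $\bar x=(t,\bar h,\bar z):=\chi(t)$. Both $h-\phi(t)$ and $\bar h-\phi(t)$ lie in $[0,1]$, and $\langle z,\bar z\rangle\ge0$. Hence
\[
\|x-\bar x\|^2\le\big(h-\phi(t)\big)+\big(\bar h-\phi(t)\big)+\|z\|^2+\|\bar z\|^2\le2\big(E(x)+E(\bar x)\big).
\]
It also belongs to $\mathcal F(1,R,2)$. The bounds on the diameter and the gradient are immediate. Since $f^*\le f(\chi(0))\le s^2$, a minimizer has $\|z\|\le\sqrt2s$, and so $\operatorname{dist}(x^0,\Omega^*)\le r+4s\le R$. Finally, if $s/r<1/180$, then
\begin{equation}\label{eq:far}
x\in C,\ t(x)\ge r/3\quad\Longrightarrow\quad f(x)-f^*\ge sr/18-s^2>\epsilon.
\end{equation}

\begin{lemma}\label{le:labels}
Let $A\ge1$ and $W:=A\sqrt{rs}\le r/42$. Suppose that $x^0,\dots,x^K\in C$ satisfy $E(x^k)\le A^2s^2$ for $k\le K$, $|t(x^{k+1})-t(x^k)|\le W$ for $k<K$, and $t(x^K)\notin[r/3,2r/3]$. Then together they use at least $r^{1/2}s^{-5/2}/(672A^3)$ labels not used by $x^0$.
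\end{lemma}
\begin{proof}
By \eqref{eq:E}, the weights of $x^k$ satisfy $\sum_j\lambda_j(t_j-t(x^k))^2\le2W^2$ and $\sum_j\lambda_j^2\le2A^2s^2$. By Chebyshev's inequality, the labels with $|t_j-t(x^k)|\le2W$ carry weight at least $1/2$. By the Cauchy--Schwarz inequality, $x^k$ uses at least $1/(8A^2s^2)$ of them.

For one choice of sign, the numbers $t(x^k)$ come within $W$ of each of the points $r/2\pm7iW$, where $i$ is an integer with $1\le i\le r/(42W)$. The intervals of radius $3W$ around these points are disjoint and do not contain $r/2$. There are at least $r/(84W)$ of them, and each accounts for at least $1/(8A^2s^2)$ used labels.
\end{proof}

\begin{theorem}\label{th:lower}
There is $c>0$, depending only on the parameters, with the following property. Let $0<R\le d$ and $0<\epsilon\le cLR^2$. For every implementation of Algorithm~\ref{alg:sgp} there is an instance in $\mathcal F(L,R,d)$, with $f$ quadratic and $C$ a polytope, on which its cost is almost surely at least $c\,L^{5/2}R^3d^2\epsilon^{-5/2}$.
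\end{theorem}
\begin{proof}
Take \eqref{eq:inst}, with the vectors $u_j$ given by Lemma~\ref{le:hide}. Consider a valid run ending at an $\epsilon$-optimal point $x^K$. By \eqref{eq:far}, $t(x^K)<r/3$. By Lemma~\ref{le:valley}, $E(x^k)\le A^2s^2$ and $|t(x^{k+1})-t(x^k)|\le As\le A\sqrt{rs}$. So Lemma~\ref{le:labels} applies. Each oracle call returns one label, and therefore, almost surely, at least $r^{1/2}s^{-5/2}/(672A^3)$ calls have been made. By \eqref{eq:rs}, this is a constant multiple of $R^3\epsilon^{-5/2}$. Undoing the normalization gives the claim.
\end{proof}

\begin{corollary}\label{co:tight}
Let $\sigma\le1/2$ and $\alpha_{\min}\le1/L\le\alpha_{\max}$. For $0<\epsilon\le cLR^6/d^4$, the least worst-case cost of an implementation on $\mathcal F(L,R,d)$ is $\Theta(L^{5/2}R^3d^2\epsilon^{-5/2})$. The same holds if $w^k\in\mathcal R^{D_k}_{C,\gamma}(x^k,v^k)$ is required, with $\gamma=(1-\zeta_{\min})/2$. All constants depend only on the parameters.
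\end{corollary}
\begin{proof}
Combine Theorem~\ref{th:lower} and \eqref{eq:incl} with Corollary~\ref{co:upper}, applied with the forcing parameter $\min\{1/8,(1-\zeta_{\min})/2\}$. The first term there dominates when $\epsilon\le LR^6/d^4$.
\end{proof}

\subsection{Methods with extrapolation}

Extrapolation can reduce the number of outer iterations to $\mathcal O(\epsilon^{-1/2})$ \cite{Nesterov,BT}, and accelerated schemes with relative errors are available \cite{MS}. One may hope that it also reduces the inner work. Consider the scheme
\begin{equation}\label{eq:mom}
p^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}\in\mathcal R^I_{C,\gamma}\big(p^k,\,p^k-\nabla f(p^k)/L\big),
\end{equation}
where $x^{-1}=x^0$ and the $\beta_k\in[0,1]$ are arbitrary. The set $\mathcal R$ is defined by the same formula when $p^k\notin C$. Implementations and their cost are as in Definition~\ref{def:impl}.

\begin{theorem}\label{th:momentum}
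If $\gamma\le1/100$, then Theorem~\ref{th:lower} holds for implementations of \eqref{eq:mom}, with an absolute constant $c$.
\end{theorem}
\begin{proof}
We use \eqref{eq:inst} again. In a valid run that reaches an $\epsilon$-optimal point, let $K$ be the first index with $t(x^K)\notin[r/3,2r/3]$. Fix $k<K$ and write $x^{k+1}=(t,h,z)$ and $p^k=(t',h',z')$, so that $t'\in[0,r]$. We claim that
\[
X:=(t-t')^2+E(x^{k+1})\le25s^2.
\]
By induction, assume that $E(x^k)$ and $E(x^{k-1})$ are at most $25s^2$. We have $x^{k+1}-p^k+\nabla f(p^k)=(t-t',\varrho,z)$, where $\varrho:=1+h-h'\in[1/2,3/2]$ because $|h-h'|\le sr$. Testing \eqref{eq:mom} with $\chi(t')=(t',\hat h,\hat z)$ gives
\begin{align*}
\gamma\|x^{k+1}-p^k\|^2&\ge(t-t')^2+\varrho(h-\hat h)+\tfrac12\|z\|^2-\tfrac12\|\hat z\|^2\\
&\ge(t-t')^2+\tfrac12E(x^{k+1})-\tfrac32s^2-\tfrac32s|t-t'|\ \ge\ \tfrac12X-3s^2.
\end{align*}
The last two blocks of any $x\in C$ have total squared norm at most $s^2+2E(x)$. Hence
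\[
\|x^{k+1}-p^k\|^2\le(t-t')^2+16s^2+8E(x^{k+1})+16E(x^k)+8E(x^{k-1})\le8X+616s^2.
\]
Thus $X\le6s^2+(8X+616s^2)/50$, which proves the claim.

The increments $\Delta_k:=t(x^k)-t(x^{k-1})$ therefore satisfy $\Delta_0=0$ and $|\Delta_{k+1}-\beta_k\Delta_k|\le5s$ for $k<K$. If $k\le K$ and $\Delta_k=V>0$, then $\Delta_{k-j}\ge V-5sj$ for all integers $0\le j<V/(5s)$. Summing gives $V^2/(10s)\le r$. Negative increments are treated in the same way, so $|\Delta_k|\le5\sqrt{rs}$. Lemma~\ref{le:labels} with $A=5$ and Lemma~\ref{le:hide} finish the proof.
\end{proof}

\section{Influence of the scaling matrices}\label{sec:scaling}

So far the implementation has chosen the matrices $D_k$. We now impose a sequence $(D_k)\subset\mathcal D_\mu$ as part of the instance, and let the implementation know it in advance. In this setting the inclusion \eqref{eq:incl} can change the exponent.

\begin{theorem}\label{th:scaling}
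Let $\mu>1$, $\sigma\le1/2$, $\alpha_k=1/L$ and $\nu_k=0$. As $\epsilon\to0$, the least worst-case cost over $\mathcal F(L,d,d)$ and imposed sequences in $\mathcal D_\mu$ is:
\begin{itemize}
\item[(i)] $\Theta\big((Ld^2/\epsilon)^{5/2}\big)$, if $w^k\in\mathcal P^{D_k}_{C,\zeta}(x^k,v^k)$ is required for a fixed $\zeta\in(0,\mu^{-2})$;
\item[(ii)] $\Theta\big((Ld^2/\epsilon)^{3}\big)$, if $w^k\in\mathcal R^{D_k}_{C,\gamma}(x^k,v^k)$ is required for a fixed $\gamma\in(0,1/2)$.
\end{itemize}
\end{theorem}
\begin{proof}
Recall that $L=1$ and $d=2$. Here $R=d$, so $r=1$.

{\it Item (i).} The lower bound is Theorem~\ref{th:lower}. For the upper bound, let
\[
\widetilde Q_k(w):=\langle\nabla f(x^k),w-x^k\rangle+\tfrac\mu2\|w-x^k\|^2.
\]
Then $Q_k\le\widetilde Q_k$ and $\widetilde Q_k(x^k+\mu^{-2}(w-x^k))\le\mu^{-2}Q_k(w)$ for all $w$. Run the method of Corollary~\ref{co:upper} with $\mu$ in place of $L$, and with $\gamma\in(0,1/8]$ such that $(1-2\gamma)\mu^{-2}\ge\zeta$. By \eqref{eq:incl},
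\[
Q_k(w^k)\le\widetilde Q_k(w^k)\le(1-2\gamma)\min_C\widetilde Q_k\le\zeta Q_k^*.
\]
So this run is valid for every imposed sequence, and its cost is $\mathcal O(\epsilon^{-5/2})$.

{\it Upper bound in (ii).} Use Algorithm~\ref{alg:fw} in the metric $D_k$. For $x^*\in\Omega^*$,
\[
f(x^k)-f^*\le\langle\nabla f(x^k),x^k-w^k\rangle+\langle D_k(x^k-w^k),w^k-x^*\rangle+\gamma\mu s_k^2\le5\mu s_k.
\]
By Lemma~\ref{le:descent}, $1/(f(x^k)-f^*)$ increases by at least a fixed positive amount in each iteration. Hence $\mathcal O(1/\epsilon)$ iterations suffice. Each has $s_k\ge\epsilon/(5\mu)$, and so takes $\mathcal O(\epsilon^{-2})$ calls by Lemma~\ref{le:count}.

{\it Lower bound in (ii).} Let $A$ be given by Lemma~\ref{le:valley} for $\zeta_{\min}=1-2\gamma$. Set $b:=\min\{1/2,1-1/\mu\}$, $b':=b/8$ and $\kappa:=28A^2/b'$. Let $e_0,\dots,e_q$ be the standard basis of $\R^{q+1}$. For $x=(t,y,z)\in\R\times\R^{q+1}\times(\R^2)^J$, define
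\[
f(x):=st+\tfrac12\|z\|^2,\qquad C:=[0,1]\times\conv\{(\kappa s\,e_i,u_j):~j\in J_i,\ 0\le i\le q\}.
\]
Let $x^0$ have $t=1/2$ and uniform weights on $J_0$. For small $s$ the instance belongs to $\mathcal F(1,2,2)$. It is a valley with $\phi(t)=st$: one obtains $\bar x$ by averaging the weights within each group, which changes neither $t$ nor $y$. For $k<q$, impose
\[
D_k(t,y,z):=(t+by_{k+1},\ y+bt\,e_{k+1},\ z),
\]
and let $D_k=I$ afterwards. The eigenvalues lie in $\{1-b,1,1+b\}$, so $D_k\in\mathcal D_\mu$.

Let $K:=\lfloor1/(6As)\rfloor\le q$. By Lemma~\ref{le:valley}, the points $x^0,\dots,x^K$ and $w^0,\dots,w^{K-1}$ have $t\in[1/3,2/3]$, so none is $\epsilon$-optimal. Moreover $\|z(x^k)\|\le2As$ and $\|z(w^k)\|\le3As$. Call $k<K$ {\it idle} if the coordinate $y_{k+1}$ is at most $b's$ at both $x^k$ and $w^k$.

Suppose that $k$ is idle. Write $w^k-x^k=(\Delta t,\Delta y,\Delta z)$, so that $|\Delta y_{k+1}|\le b's$. Let $p=(p_t,p_y,p_z):=\nabla f(x^k)+D_k(w^k-x^k)$. The requirement on $w^k$ implies
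\begin{equation}\label{eq:gap}
\langle p,w^k-x\rangle\le A^2s^2,\qquad\forall x\in C.
\end{equation}
Varying only the first coordinate of $w^k$ gives $|p_t|\le3A^2s^2\le s/2$ for small $s$. Since $p_t=s+\Delta t+b\,\Delta y_{k+1}$, we get $\Delta t\le-s/4$. Consequently,
\[
(p_y)_{k+1}=\Delta y_{k+1}+b\,\Delta t\le-b's.
\]
Now take in \eqref{eq:gap} the point $x$ with $t(x)=t(w^k)$ and uniform weights on $J_{k+1}$. This gives
\[
\langle\Delta y,y(w^k)\rangle+b\,\Delta t\;y_{k+1}(w^k)+\kappa b's^2+\langle p_z,z(w^k)-z(x)\rangle\le A^2s^2.
\]
The second term is at least $-A^2s^2$. The fourth is at least $-12A^2s^2$, because $\|p_z\|\le3As$ and $\|z(x)\|\le s$. As $\kappa b'=28A^2$, we obtain $\langle\Delta y,y(w^k)\rangle\le-14A^2s^2$, and hence $\|y(w^k)\|^2\le\|y(x^k)\|^2-\kappa b's^2$. By convexity and Lemma~\ref{le:descent},
\[
\|y(x^{k+1})\|^2\le\|y(x^k)\|^2-\tau_{\min}\kappa b's^2.
\]
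Since $\|y\|\le\kappa s$ on $C$, there are never more than $\kappa/(\tau_{\min}b')$ consecutive idle indices. Thus $\Omega(1/s)$ indices $k<K$ are not idle.

For each of these, $x^k$ or $w^k$ puts weight at least $b'/\kappa$ on $J_{k+1}$. By the Cauchy--Schwarz inequality, it uses at least $(b'/\kappa)^2/(9A^2s^2)$ labels of that group. The groups are disjoint, so Lemma~\ref{le:hide} gives a cost of $\Omega(s^{-3})=\Omega(\epsilon^{-3})$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the relative inexact projections of the SGP method for convex problems cost $\Theta(\epsilon^{-5/2})$ linear optimization calls in total. For this oracle, the result settles in the worst-case sense the question raised in \cite{FLP} about efficient ways to generate such projections. A warm start and one extra line search make the Frank--Wolfe procedure optimal, and the remaining gap to the $\mathcal O(1/\epsilon)$ of \cite{LanZhou} cannot be closed by a better inner solver.

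Some cases remain open. Theorem~\ref{th:sqrt} assumes a constant step size at most $1/L$, and we do not know whether it extends to spectral step sizes. Theorem~\ref{th:momentum} covers only small forcing parameters, and Theorem~\ref{th:scaling}(i) does not cover $\zeta\ge\mu^{-2}$. It would also be useful to know whether a warm-started Dykstra algorithm admits a similar amortized bound.

\end{document}
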